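\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\operatorname{prox}}

\title{Exact Fixed-Time Tracking for Pseudomonotone Mixed Variational Inequalities under Persistent Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a proximal neurodynamic model that reaches the solution set of a time-varying mixed variational inequality (MVI) in fixed time and then stays in it, even when persistent disturbances act on every state equation. The operator is only assumed to be pseudomonotone and Lipschitz continuous. No strong monotonicity, error bound or uniqueness is required, and no derivative of the data is used. The state consists of a vector, a symmetric matrix and a scalar, and it moves with bounded speed. The settling-time bound depends only on the design coefficients. The admissible size of the disturbances and of the drift of the solutions depends only on one coefficient and on the dimension. The proof rests on a moving ellipsoid whose trace pays for the motion, and on a truncation of its spectral gaps that makes it robust. Applications to composite and minimax optimization are given. Planar examples show that no bounded rescaling of the usual proximal or extragradient direction has these properties.
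\end{abstract}

\noindent{\bf Keywords:} Mixed variational inequalities, proximal dynamic methods, pseudomonotonicity, fixed-time convergence, disturbance rejection.

\section{Introduction}
Mixed variational inequalities (MVIs) cover composite optimization, saddle-point problems and Nash equilibrium problems \cite{FP}. Neurodynamic models solve them by differential equations intended for real-time, often analog, implementation. Such a model should deliver a solution by a known deadline. It should also keep that solution when the hardware is noisy and the data drift.

Finite-time convergence was obtained by normalizing the gradient flow \cite{Cortes}. Fixed-time (FXT) stability \cite{Polyakov} makes the deadline independent of the initial point, and it was established for proximal dynamics in \cite{Garg}. More generally, exponentially stable dynamics can be rescaled into FXT dynamics \cite{OJ}. Certain nonmonotone problems can be treated under an error bound or a relaxed form of strong monotonicity \cite{AGN}. Moving minimizers can be tracked using strong convexity and derivatives of the data \cite{Faz}. Each of these guarantees depends on a modulus of the problem.

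Our starting point is the work of Khan, Varshney and Ahmad \cite{KVA}, continued in \cite{KA,Khan}. Their model follows the proximal residual with a speed made of three time-varying terms, the last of which does not vanish near the solution. They assume strong pseudomonotonicity, and they emphasize robustness to bounded noise. Their robustness theorem, however, requires $\|\mathcal D(w)\|\le q\|w-w^*\|$, so the disturbance must disappear at the solution. Their disturbed experiment reaches only a neighborhood of it.

This raises a question. \emph{Can the third term reject persistent disturbances exactly, by a margin that is the same for all pseudomonotone problems?} For the residual direction it cannot (Section~5). That direction may be almost orthogonal to the error, and then an arbitrarily small disturbance blocks it. We show that the answer becomes affirmative once the model adapts a matrix along its trajectory.

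Several ingredients have precedents. The separating direction is that of \cite{ST,Tseng}. Ellipsoids driven by extragradient or resolvent cuts compute approximate solutions of fixed problems in discrete time \cite{AFSZ,SFJ}, and enlarging an ellipsoid to account for bounded noise is classical \cite{Schweppe}. The closest ideas come from convex body chasing. There, movement is charged to the loss of mean width \cite{BKLLS}, thin directions are handled separately \cite{ABCGL}, and an unknown radius is found by doubling. The algorithms of \cite{AGGT,Sellke} compete with moving points, and the optimal order for nested bodies is known \cite{CLW}. These algorithms depend on the dimension far better than our model does, but they rely on an exact record of all past constraints. Our model has a finite-dimensional state, all of which may be disturbed. A state-dependent metric was used for asymptotic and exponential stability in \cite{Als}.

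The contributions are the following.
\begin{enumerate}
\item We give an explicit model that tracks the solution set of any Lipschitz pseudomonotone MVI exactly after a fixed time (Theorem~\ref{main}). It suffices that the disturbances and the drift are at most a dimensional constant times the third coefficient. To our knowledge, no such problem-independent margin was known for a finite-dimensional model, even for strongly monotone problems.
\item We show that disturbances of the type considered in \cite{KVA} can be added with an arbitrary constant. We also show that the model can be regularized with a proportional loss of accuracy (Theorem~\ref{robust}).
\item We obtain exact FXT tracking for convex composite and convex--concave minimax problems. We construct a monotone problem on which the usual directions fail for every bounded gain.
\end{enumerate}

\section{Preliminary Results with Notations}
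The symbol $\|\cdot\|$ denotes the Euclidean norm on $\R^l$ and the operator norm of a matrix. For $t\ge t_0$, let $\Upsilon(t,\cdot):\R^l\to\R^l$, and let $\Psi_t$ be proper, convex and l.s.c. Constraints are included in $\Psi_t$. We write $\Sol(t)$ for the set of $x\in\operatorname{dom}\Psi_t$ with
\begin{equation}\label{MVI}
\langle\Upsilon(t,x),v-x\rangle+\Psi_t(v)-\Psi_t(x)\ge0\qquad\forall v\in\R^l .
\end{equation}
Fix a step $\mu>0$ and a function $q(t)\ge0$.

\medskip\noindent\textbf{Assumption (B1).} The problem is pseudomonotone: for $x,v\in\operatorname{dom}\Psi_t$, the inequality in \eqref{MVI} implies $\langle\Upsilon(t,v),v-x\rangle+\Psi_t(v)-\Psi_t(x)\ge0$.

\medskip\noindent\textbf{Assumption (B2).} Both $\Upsilon(t,w)$ and $\prox_{\mu\Psi_t}(w)$ are continuous in $(t,w)$. Each $\Upsilon(t,\cdot)$ is $L$-Lipschitz, and $\mu L<1$.

\medskip\noindent\textbf{Assumption (B3).} The set $\Sol(t_0)$ is nonempty. For every $t_1\ge t_0$, each point of $\Sol(t_1)$ is the initial value of a locally absolutely continuous path $x(t)\in\Sol(t)$, $t\ge t_1$, with $\|\dot x(t)\|\le q(t)$ a.e.

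\medskip
Assumption (B1) is Assumption A$1^*$ of \cite{KVA}. Assumption (B3) holds for every solvable problem that does not depend on $t$. It restricts only the solutions, so the operator itself may vary rapidly. Define
\begin{gather*}
\mathcal H(t,w)=\prox_{\mu\Psi_t}(w-\mu\Upsilon(t,w)),\qquad \phi=w-\mathcal H(t,w),\\
g=\phi-\mu\bigl(\Upsilon(t,w)-\Upsilon(t,\mathcal H(t,w))\bigr),\qquad \delta=\langle g,\phi\rangle .
\end{gather*}
These are continuous functions of $(t,w)$. The next lemma is standard \cite{ST,Tseng}.

\begin{lemma}\label{sep}
Assume (B1) and (B2). Then $\delta(t,w)\ge0$, with equality iff $w\in\Sol(t)$, and
\[
\langle g(t,w),w-x\rangle\ge\delta(t,w)\qquad\forall x\in\Sol(t).
\]
\end{lemma}
\begin{proof}
We omit $t$. We have $\delta\ge(1-\mu L)\|\phi\|^2$. Also, $\phi=0$ iff $-\Upsilon(w)\in\partial\Psi(w)$, that is, iff $w\in\Sol$. Put $v=\mathcal H(w)$. Then $g/\mu-\Upsilon(v)=\phi/\mu-\Upsilon(w)\in\partial\Psi(v)$. By (B1),
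\[
\langle g,v-x\rangle\ge\mu\bigl(\langle\Upsilon(v),v-x\rangle+\Psi(v)-\Psi(x)\bigr)\ge0 .
\]
Adding $\langle g,w-v\rangle=\delta$ completes the proof.
\end{proof}

We use the constants
\[
\gamma=\frac1{2l},\qquad K=64l,\qquad \Lambda=(16l)^2,\qquad \eta=(16l)^{-(l+1)},\qquad C=1800\,l^2 .
\]
They satisfy
\begin{equation}\label{const}
\eta\le\eta\Lambda^{(l-1)/2}=\frac1\Lambda=\frac{\gamma^2}{64}\le\frac{\gamma}{128}\le\frac1{256}.
\end{equation}

\begin{definition}
Let $A$ be a symmetric matrix. Let $a_1\ge\dots\ge a_m>0$ be its positive eigenvalues, with orthonormal eigenvectors $v_i$. Its \emph{gap-truncated square} is
\[
P(A)=\sum_{i=1}^m a_ib_i\,v_iv_i^\top,\qquad b_1=1,\qquad \frac{b_i}{b_{i+1}}=\min\Bigl\{\frac{a_i}{a_{i+1}},\Lambda\Bigr\}.
\]
\end{definition}

Equal eigenvalues receive equal weights, so $P(A)$ does not depend on the choice of eigenvectors. Each $b_i$ is continuous where $a_i>0$, and $\Lambda^{1-l}\le b_i\le1$. Hence $P$ is continuous on the space of symmetric matrices. If $A\succ0$ and no ratio $a_i/a_{i+1}$ exceeds $\Lambda$, then $P(A)=A^2/a_1$.

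\section{Main Results of FXT Convergence}
\subsection{An FXT Converging Model with an Adaptive Matrix}
Let $\beta_1,\beta_2,\beta_3:[t_0,\infty)\to(0,\infty)$ be continuous, and let $0<\rho_1<1<\rho_2$. The state consists of $w\in\R^l$, a symmetric $l\times l$ matrix $A$, and a scalar $\sigma\ge0$. While $w\notin\Sol(t)$, it obeys
\begin{equation}\label{model}
\begin{aligned}
\dot w&=-e\,\alpha\,d+\mathcal D_1,\\
\dot A&=e\,(\gamma I-\alpha\,dd^\top)+\mathcal D_2,\\
\dot\sigma&=e+\mathcal D_3,
\end{aligned}
\end{equation}
where
\[
e=e(t,\sigma)=\beta_1(t)\sigma^{\rho_1}+\beta_2(t)\sigma^{\rho_2}+\beta_3(t),\qquad
d=\frac{P(A)g}{\max\{\|P(A)g\|,\Lambda^{-l}\delta\}},
\]
and
\[
\alpha=\alpha(\sigma)=\begin{cases}1,&\sigma>\varepsilon\ \text{ and }\ K^j\le\sigma\le3K^j\text{ for some }j\in\mathbb Z,\\0,&\text{otherwise.}\end{cases}
\]
The parameter $\varepsilon\ge0$ is zero unless stated otherwise. Terms containing $d$ are read as zero when $\alpha=0$. The variables $A$ and $\sigma$ start at zero and are reset to zero when $\phi=0$.

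\medskip\noindent\textbf{Assumption (B4).} The disturbances $\mathcal D_i(t)$ are measurable, $\mathcal D_2$ is symmetric, and
\[
\max\{\|\mathcal D_1(t)\|,\|\mathcal D_2(t)\|,|\mathcal D_3(t)|\}\le q(t)\le\eta\,\beta_3(t).
\]
A state-dependent disturbance is covered by evaluating it along the trajectory.

\begin{definition}
A \emph{run} is a locally absolutely continuous solution of \eqref{model} on an interval $[t_1,t_2)$, $t_1<t_2$, such that $A(t_1)=0$, $\sigma(t_1)=0$, and $w(t)\notin\Sol(t)$ whenever $\sigma(t)>\varepsilon$.

For $\varepsilon=0$, a \emph{trajectory} is a locally absolutely continuous $w:[t_0,\infty)\to\R^l$ with two properties.
\begin{itemize}
\item[(a)] If $(t_1,t_2)$ is a component of the open set $\{t>t_0:w(t)\notin\Sol(t)\}$, then $w$ belongs to a run on $[t_1,t_2)$.
\item[(b)] At almost every other time, $\|\dot w-\mathcal D_1\|\le\beta_3$.
\end{itemize}
\end{definition}

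Property (b) is the usual set-valued reading of a normalized direction at its zeros. The definition permits a run to start at a solution, and we shall have to exclude such runs. Theorem~\ref{robust}(ii) treats a version with no set-valued motion.

\begin{remark}
The gain $e$ has the three-term form of \cite{KVA}, with $\sigma$ in place of $\|\phi\|$. The matrix $A$ describes the ellipsoid $\{w+Az:\|z\|\le1\}$. When $\alpha=0$, this ellipsoid grows until it contains a solution. When $\alpha=1$, it keeps that solution while its trace decreases. The model uses two values of $\Upsilon$, one proximal step, and the spectral decomposition of $A$.
\end{remark}

\subsection{Convergence Behavior Analysis}
\begin{theorem}\label{main}
Assume (B1)--(B4). Let $t_0<\mathcal T_1<\mathcal T<\infty$ satisfy
\begin{equation}\label{time}
\int_{t_0}^{\mathcal T_1}\beta_1(s)\,ds=\frac1{1-\rho_1},\qquad
\int_{\mathcal T_1}^{\mathcal T}\beta_2(s)\,ds=\frac1{\rho_2-1}.
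\end{equation}
For every $w_0\in\R^l$ there is a trajectory of \eqref{model} with $w(t_0)=w_0$, and every such trajectory satisfies
\begin{equation}\label{exact}
w(t)\in\Sol(t)\qquad\text{for all }t\ge\mathcal T .
\end{equation}
Moreover, put $R_0=\dist(w_0,\Sol(t_0))$. Then $\dist(w(t),\Sol(t))\le CR_0$ for all $t$. Until a solution is reached,
\begin{equation}\label{speed}
\sigma(t)\le CR_0,\qquad \max\{\|\dot w\|,\|\dot A\|,|\dot\sigma|\}\le2e(t,CR_0)\quad\text{a.e.}
\end{equation}
\end{theorem}

For constant coefficients, \eqref{time} reads
\[
\mathcal T=t_0+\frac1{\beta_1(1-\rho_1)}+\frac1{\beta_2(\rho_2-1)},
\]
and disturbances of any prescribed size $q$ are rejected once $\beta_3\ge q/\eta$. The bound \eqref{speed} is essential, because an unbounded gain can compress any convergent flow into a finite time.

We prepare the proof with three lemmas about a single run, for any $\varepsilon\ge0$. Put $R=\dist(w(t_1),\Sol(t_1))$. The set $\Sol(t_1)$ is closed by Lemma~\ref{sep}. Let $x(t)$ be a path from (B3) that starts at a nearest solution, and put $y=w-x$. Use the time $\tau=\int_{t_1}^te\,dt$, and write $'$ for $d/d\tau$. Since $e\ge\beta_3$, we obtain
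\begin{equation}\label{scaled}
y'=-\alpha d+\xi,\qquad A'=\gamma I-\alpha dd^\top+E,\qquad|\sigma'-1|\le\eta,
\end{equation}
where $\|d\|\le1$, $\|\xi\|\le2\eta$ and $\|E\|\le\eta$. For use in Section~3.4, the lemmas allow $\|\xi\|\le3\eta$. The eigenvalues $a_1\ge\dots\ge a_l$ of $A$ are Lipschitz in $\tau$, and Weyl's inequalities give
\begin{equation}\label{weyl}
-1\le a_i'\le\gamma+\eta\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{pos}
Along a run, $A\succ0$ for $\tau>0$.
\end{lemma}
\begin{proof}
For almost every $\tau$, a unit eigenvector $v$ for $a_l$ satisfies
\[
a_l'=v^\top A'v\ge\gamma-\eta-\alpha\langle d,v\rangle^2 .
\]
This proves the claim while $\sigma\le\varepsilon$. If $a_l\le0$, then $P(A)v=0$, so $a_l'\ge\gamma-\eta$. Hence $a_l\ge0$ throughout. On a compact interval where $\sigma>\varepsilon$, the function $\delta$ is bounded away from zero. There
\[
|\langle d,v\rangle|\le a_l\Lambda^l\|g\|/\delta\le Ma_l
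\]
for some $M$. Thus $a_l'\ge\gamma-\eta-M^2a_l^2$, and $a_l$ cannot vanish in the interior of the interval.
\end{proof}

Put $z=A^{-1}y$. The following lemma is the main step.

\begin{lemma}\label{inv}
Let $0<\tau_b<\tau_c$ be times of the run. Suppose that $\|\xi\|\le3\eta$ on $[\tau_b,\tau_c]$ and that $\|z(\tau_b)\|\le1/2$. Then $\|z\|<1$ on $[\tau_b,\tau_c]$.
\end{lemma}
\begin{proof}
Coordinates refer to an orthonormal eigenbasis of $A$ at the current time. Call $j\in\{1,\dots,l-1\}$ a \emph{gap} if $a_j>\Lambda a_{j+1}$. Put $\theta_j=\min\{1,\Lambda a_{j+1}/a_j\}$, so that $\theta_j<1$ exactly at the gaps.

\smallskip\emph{Step 1: the Lyapunov function.}
For $1\le k\le l$, define
\[
\psi_i^{(k)}=\prod_{j=k}^{i-1}\theta_j,\qquad F_k=\sum_{i=1}^l\psi^{(k)}_iz_i^2=z^\top W_kz,
\]
where the product equals $1$ for $i\le k$. Set $F_0=0$ and
\[
\mathfrak V=\max_{0\le k\le l}\,(F_k-k\gamma).
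\]
Since $F_k\le F_l=\|z\|^2$, we have
\begin{equation}\label{sandwich}
0\le\mathfrak V\le\|z\|^2\le\mathfrak V+\tfrac12 .
\end{equation}

Fix $k$ and drop the superscript. Let $Q_j$ be the projector onto the first $j$ eigenvectors. Then
\begin{equation}\label{W}
W_k=\psi_lI+\sum_{j<l}(\psi_j-\psi_{j+1})Q_j .
\end{equation}
The projector $Q_j$ depends smoothly on $A$ where $a_j>a_{j+1}$. Its coefficient vanishes near every positive definite matrix with $a_j=a_{j+1}$. Therefore $W_k$, $F_k$ and $\mathfrak V$ are Lipschitz on $[\tau_b,\tau_c]$.

We claim that $\mathfrak V'\le0$ at almost every time with $\|z\|\le1$. By \eqref{sandwich} and continuity, this gives $\mathfrak V\le1/4$ and $\|z\|^2\le3/4$ on the whole interval.

Fix a time with $\|z\|\le1$ at which \eqref{scaled} holds and $A$, $z$, $a_i$, $\theta_j$, $F_k$ and $\mathfrak V$ are all differentiable. Let $k$ attain the maximum, so that $\mathfrak V'=F_k'$. We may assume $k\ge1$.

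\smallskip\emph{Step 2: consequences of maximality.}
We have $F_k-F_{k-1}\ge\gamma$. If $k\ge2$, then $k-1$ is a gap, since otherwise $F_k=F_{k-1}$. Also $F_{k-1}\ge\sum_{i<k}z_i^2$, so $\sum_{i\ge k}\psi_iz_i^2\ge\gamma$. Define
\[
c_i=\frac{\psi_i}{a_i},\qquad S=\sum_{i=1}^lc_iz_i^2 .
\]
Since $a_i\le a_k$ for $i\ge k$, it follows that
\begin{equation}\label{S}
\frac1{a_k}\le\frac S\gamma .
\end{equation}
The identity $\theta_ja_j/a_{j+1}=b_j/b_{j+1}$ gives
\begin{equation}\label{c}
c_i=\frac1{a_i}\quad(i\le k),\qquad c_i=\frac{b_k}{a_kb_i}\quad(i\ge k).
\end{equation}
Consequently $c_1\le\dots\le c_l\le\Lambda^{l-1}/a_k$, and $c_{j+1}\ge\Lambda c_j$ at every gap $j$.

By \eqref{scaled},
\[
Az'=y'-A'z=-\gamma z-\alpha(1-\langle d,z\rangle)d+\zeta,
\]
where $\zeta=\xi-Ez$ has norm at most $4\eta$. Hence
\begin{equation}\label{dF}
F_k'=-2\gamma S-2\alpha(1-\langle d,z\rangle)\sum_ic_id_iz_i+2\sum_ic_iz_i\zeta_i+z^\top W_k'z .
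\end{equation}

\smallskip\emph{Step 3: the separating inequality.}
Suppose $\alpha=1$. The vector $g$ is a positive multiple of $P(A)^{-1}d$, and $\langle g,Az\rangle\ge0$ by Lemma~\ref{sep}. Thus
\[
\sum_i\tilde c_id_iz_i\ge0,\qquad\text{where }\tilde c_i=\frac{b_k}{a_kb_i}.
\]
For $i\ge k$ we have $\tilde c_i=c_i$ by \eqref{c}. For $i<k$, both $c_i$ and $\tilde c_i$ lie in $(0,1/(\Lambda a_k)]$, because $k-1$ is a gap. Therefore $\sum_ic_id_iz_i\ge-1/(\Lambda a_k)$. Since $0\le1-\langle d,z\rangle\le2$, the second term of \eqref{dF} is at most
\[
\frac4{\Lambda a_k}\le\frac{\gamma S}{16},
\]
by \eqref{const} and \eqref{S}. The same bound is trivial when $\alpha=0$.

\smallskip\emph{Step 4: the disturbances.}
By the Cauchy--Schwarz inequality, \eqref{const} and \eqref{S}, the third term is at most
\[
8\eta\sqrt{c_lS}\le8\eta\Lambda^{(l-1)/2}\gamma^{-1/2}S=\frac{\gamma^{3/2}S}8\le\frac{\gamma S}8 .
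\]

\smallskip\emph{Step 5: the variation of the weights.}
Let $j$ be a gap. Differentiating $AQ_j=Q_jA$ and $Q_j^2=Q_j$ shows that the symmetric matrix $Q_j'$ has entries $A'_{im}/(a_i-a_m)$ for $i\le j<m$, and that its two diagonal blocks vanish. If $j$ is not a gap, then $\theta_j$ is at its maximum value, so $\theta_j'=0$. In that case the $j$th term of \eqref{W} has derivative zero. Thus $W_k'$ has diagonal entries $\psi_i'$, and for $i<m$
\[
(W_k')_{im}=\frac{\psi_i-\psi_m}{a_i-a_m}A'_{im},
\]
read as zero when $\psi_i=\psi_m$.

At a gap, \eqref{weyl} gives
\[
\frac{\theta_j'}{\theta_j}=\frac{a_{j+1}'}{a_{j+1}}-\frac{a_j'}{a_j}\le\frac{\gamma+\eta+\Lambda^{-1}}{a_{j+1}} .
\]
From one gap to the next, $a_{j+1}$ decreases by a factor of at least $\Lambda$. Summing over the gaps $j$ with $k\le j<i$ yields
\[
\psi_i'\le(\gamma+\eta+\Lambda^{-1})\frac{\Lambda}{\Lambda-1}\,\frac{\psi_i}{a_i}\le\frac98\gamma c_i .
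\]
So the diagonal of $W_k'$ contributes at most $9\gamma S/8$ to \eqref{dF}.

If $i<m$ and $\psi_i\ne\psi_m$, then a gap lies between $i$ and $m$, so $c_m\ge\Lambda c_i$. Since $\psi_m\ge c_ia_m$,
\[
0\le\frac{\psi_i-\psi_m}{a_i-a_m}\le c_i\le\sqrt{\frac{c_ic_m}{\Lambda}} .
\]
The off-diagonal part of $A'$ has Frobenius norm at most $1+\sqrt l\,\eta\le2$. By the Cauchy--Schwarz inequality, the off-diagonal part of $W_k'$ contributes at most $2S/\sqrt\Lambda=\gamma S/4$.

Inserting these estimates into \eqref{dF}, we conclude that
\[
F_k'\le\Bigl(-2+\frac1{16}+\frac18+\frac98+\frac14\Bigr)\gamma S<0 .\qedhere
\]
\end{proof}

\begin{remark}
The truncation in $P$ serves two purposes. Step~3 needs $b_j/b_{j+1}$ to be large at each gap. Step~4 needs $b_1/b_l$ to be bounded, although $a_1/a_l$ can be arbitrarily large.
\end{remark}

\begin{lemma}\label{run}
Let $j\in\mathbb Z$ satisfy $K^j\ge9l\max\{R,\varepsilon\}$. Suppose that $\|\xi\|\le3\eta$ while $K^j\le\sigma\le3K^j$. Suppose also that $\int_0^\tau\|\xi\|\le3\eta\tau$ at the time when $\sigma=K^j$, if there is one. Then $\sigma<3K^j$ throughout the run.
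\end{lemma}
\begin{proof}
Otherwise, let $\tau_a,\tau_b,\tau_c$ be the times at which $\sigma$ equals $3K^{j-1}$, $K^j$ and $3K^j$. From $|\sigma-\tau|\le\eta\tau$ we get
\[
\tau_a\le\frac{4\tau_b}K=\frac{\gamma\tau_b}8,\qquad R\le\frac{\gamma\tau_b}4,\qquad \tau_c\ge\frac52\tau_b .
\]
On $(\tau_a,\tau_b)$ we have $\alpha=0$. Lemma~\ref{pos}, \eqref{const} and \eqref{scaled} therefore give
\begin{gather*}
A(\tau_b)\succeq(\gamma-\eta)(\tau_b-\tau_a)I\succeq0.9\,\gamma\tau_bI,\\
\|y(\tau_b)\|\le R+\tau_a+3\eta\tau_b\le0.4\,\gamma\tau_b .
\end{gather*}
Thus $\|z(\tau_b)\|\le1/2$, and Lemma~\ref{inv} gives $\|z\|<1$ on $[\tau_b,\tau_c]$. On this interval $\alpha=1$, and by Lemma~\ref{sep}
\[
\delta\le\langle Ag,z\rangle\le\|Ag\|\le\Lambda^{l-1}\|P(A)g\| .
\]
Hence $\|d\|=1$ there. Taking traces in \eqref{scaled}, and using $l(\gamma+\eta)<3/5$, we obtain
\[
\tr A(\tau_c)\le l(\gamma+\eta)\tau_c-(\tau_c-\tau_b)<0 .
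\]
This contradicts Lemma~\ref{pos}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Under (B4), the hypotheses on $\xi$ in Lemma~\ref{run} hold for every $j$. Put $\bar R=\max\{R,\varepsilon\}$.

If $\bar R=0$, then $\sigma<3K^j$ for all $j\in\mathbb Z$. This is impossible, since $\sigma>0$ after the start of a run. So, for $\varepsilon=0$, no run starts at a solution. A trajectory that meets the solution set therefore never leaves it.

If $\bar R>0$, the smallest admissible $j$ gives $\sigma<27lK\bar R=1728\,l^2\bar R$. Also $\|y\|\le R+(1+2\eta)\tau$ and $\tau\le\sigma/(1-\eta)$. Thus, throughout the run,
\begin{equation}\label{runbound}
\sigma\le C\bar R,\qquad\dist(w(t),\Sol(t))\le\|y\|\le C\bar R .
\end{equation}
Together with \eqref{model} and (B4), this proves the distance bound and \eqref{speed}.

Now let $w_0\notin\Sol(t_0)$. Along the run that starts at $t_0$,
\[
\dot\sigma\ge\beta_1\sigma^{\rho_1}+\beta_2\sigma^{\rho_2},\qquad\sigma>0\text{ for }t>t_0 .
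\]
Suppose that this run is defined on $[t_0,\mathcal T)$. The first term and \eqref{time} give $\sigma(\mathcal T_1)\ge1$. The second then gives
\[
\sigma(t)^{1-\rho_2}\le1-(\rho_2-1)\int_{\mathcal T_1}^t\beta_2(s)\,ds\longrightarrow0\qquad(t\uparrow\mathcal T).
\]
This contradicts the boundedness of $\sigma$, and \eqref{exact} follows.

It remains to prove existence. The equation for $\sigma$ is independent of $(w,A)$ and has a local solution. Substituting it leaves a system that is measurable in $t$, continuous in $(w,A)$ and locally bounded on the open set $\{\delta>0\}$. Carath\'eodory's theorem provides a maximal run from $w_0\notin\Sol(t_0)$. It ends at some $t_2<\mathcal T$, and by \eqref{speed} its state has a limit there. Maximality forces $w(t_2)\in\Sol(t_2)$. If $w_0\in\Sol(t_0)$, take $t_2=t_0$. Continue by a path from (B3). Property (b) holds because $2q\le\beta_3$.
\end{proof}

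\subsection{Special Case}
Suppose that there is neither drift nor disturbance, and that a bound on the distance to a solution is known. Then the growth term, the switching and the truncation can all be dropped. What remains is
\begin{equation}\label{simple}
\dot w=-\beta d,\qquad\dot A=-\beta\,dd^\top,\qquad d=\frac{A^2g}{\|A^2g\|},\qquad A(t_0)=rI,
\end{equation}
with a constant speed $\beta>0$.

\begin{theorem}
Let the problem be independent of $t$ and satisfy (B1) and (B2). If $\|w(t_0)-x\|<r$ for some solution $x$, then \eqref{simple} reaches a solution by the time $t_0+lr/\beta$.
\end{theorem}
\begin{proof}
Take a maximal solution in the open set $\{A\succ0,\ \delta>0\}$, and put $z=A^{-1}(w-x)$. While $\|z\|\le1$,
\[
\frac{d}{dt}\|z\|^2=-2\beta(1-\langle d,z\rangle)\frac{\langle g,w-x\rangle}{\|A^2g\|}\le0 .
\]
So $\|z\|<1$ throughout, and $\delta\le\|Ag\|$. Since $\tr A=lr-\beta(t-t_0)$, the solution ends at some $t_2\le t_0+lr/\beta$, where it has a limit. From $\|Ag\|^2\le\|g\|\,\|A^2g\|$ we obtain
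\[
\frac d{dt}\tr A^{-1}=\beta\frac{\|Ag\|^2}{\|A^2g\|^2}\le\beta\frac{\|g\|^2}{\delta^2}.
\]
If $w(t_2)$ were not a solution, the right side would be bounded. Then $A(t_2)\succ0$, contradicting maximality.
\end{proof}

\subsection{Robustness Analysis}
Theorem~\ref{main} already includes bounded disturbances. We now allow unbounded disturbances of the kind used in \cite{KVA}. We also show that the result does not depend on infinitely fast switching or on exact detection of a solution.

For $\varepsilon>0$, a \emph{regularized trajectory} is a concatenation of runs, each ended at a time when $\sigma\ge\varepsilon$ and $\dist(w(t),\Sol(t))\le\varepsilon$. Any residual test that implies this distance bound may be used to end a run.

\begin{theorem}\label{robust}
Assume (B1)--(B4) and \eqref{time}.
\begin{itemize}
\item[(i)] For any constant $q_1\ge0$, every trajectory still satisfies \eqref{exact} if the bound on $\mathcal D_1$ is relaxed to
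\[
\|\mathcal D_1(t)\|\le q(t)+q_1\dist(w(t),\Sol(t)).
\]
\item[(ii)] Let $\varepsilon>0$. Regularized trajectories exist on $[t_0,\infty)$ from every initial point. Each has finitely many switches and resets on bounded intervals, and satisfies
\[
\dist(w(t),\Sol(t))\le C\varepsilon\qquad\text{for all }t\ge\mathcal T .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Consider a run on a bounded time interval. Since $\|\dot y\|\le2e+q_1\|y\|$, Gr\"onwall's inequality gives $\|y\|\le M(R+\sigma)$ for some $M$. Also $e\ge c(1+\sigma^{\rho_2})$ for some $c>0$. Hence
\[
\|\xi\|\le2\eta+\chi(\sigma),\qquad\chi(\sigma)=\frac{q_1M(R+\sigma)}{c(1+\sigma^{\rho_2})} .
\]
The function $\chi$ is bounded and tends to zero as $\sigma\to\infty$. So Lemma~\ref{run} applies for all large $j$, and $\sigma$ is bounded. If $R=0$, then $\chi$ also tends to zero as $\sigma\to0$. The lemma then applies for all sufficiently negative $j$, so no run starts at a solution. These are the only two facts used to prove \eqref{exact}.

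(ii) Every run satisfies \eqref{runbound}. As in the proof of Theorem~\ref{main}, a run can be continued until it meets the solution set with $\sigma\ge\varepsilon$, and the first run ends before $\mathcal T$. Every later run has $R\le\varepsilon$, so \eqref{runbound} gives the distance bound. On a bounded interval, the time that $\sigma$ needs to reach $\varepsilon$ is bounded below. Thus resets do not accumulate. Within one run, $\alpha$ switches finitely often, because $\sigma$ is increasing and bounded and $\alpha=0$ for $\sigma\le\varepsilon$.
\end{proof}

\section{Applications}
\subsection{Composite Optimization Problems}
Consider
\begin{equation}\label{COP}
\min_{w\in\R^l}\ h(t,w)+\Psi_t(w),
\end{equation}
where $h(t,\cdot)$ is convex and differentiable. Put $\Upsilon=\nabla_wh$.

\begin{corollary}
Under (B2)--(B4) and \eqref{time}, every trajectory of \eqref{model} is a minimizer of \eqref{COP} at every time $t\ge\mathcal T$.
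\end{corollary}
\begin{proof}
The operator $\nabla_wh(t,\cdot)$ is monotone, so (B1) holds. The minimizers are the solutions of \eqref{MVI}. Apply Theorem~\ref{main}.
\end{proof}

No growth condition is imposed. For instance, one choice of coefficients serves all least-squares problems in $\R^l$ with an $\ell_1$ penalty, whatever the rank or conditioning of the data matrix.

\subsection{Minimax Optimization Problems}
Let $w=(u,v)$ and consider
\begin{equation}\label{MOP}
\min_u\max_v\ \Psi^1_t(u)+\mathcal M(t,u,v)-\Psi^2_t(v).
\end{equation}
Here $\mathcal M(t,\cdot,\cdot)$ is differentiable and convex--concave, and $\Psi_t^1,\Psi_t^2$ are proper, convex and l.s.c. Put $\Upsilon=(\nabla_u\mathcal M,-\nabla_v\mathcal M)$ and $\Psi_t(w)=\Psi_t^1(u)+\Psi_t^2(v)$.

\begin{corollary}
Under (B2)--(B4) and \eqref{time}, every trajectory of \eqref{model} is a saddle point of \eqref{MOP} at every time $t\ge\mathcal T$.
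\end{corollary}
\begin{proof}
The operator $\Upsilon(t,\cdot)$ is monotone, and the saddle points are the solutions of \eqref{MVI}. Apply Theorem~\ref{main}.
\end{proof}

This includes bilinear games and the Lagrangians of linear and semidefinite programs that have a saddle point.

\section{Examples}
We compare \eqref{model} with models of the form
\begin{equation}\label{scalar}
\dot w=-k(t,w)\frac{p}{\|p\|}+\mathcal D,\qquad p=\phi\ \text{ or }\ p=g,
\end{equation}
where $0\le k\le\bar k$ for $\|w\|\le2$. The model of \cite{KVA} with bounded coefficients has $p=\phi$. Rescaled extragradient dynamics have $p=g$. In both examples $l=2$, $\Psi=0$, $\mu\le1$, and $J$ is the rotation by a right angle.

\begin{example}[No uniform margin under strong monotonicity]
Let $\Upsilon(w)=s(sI+J)w$ with $0<s\le1/2$. The modulus of strong monotonicity is $s^2$, and $\mu L^2<2s^2$. So the assumptions A1--A3 of \cite{KVA} hold, as do (B1)--(B3). We have
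\[
\phi=\mu(s^2I+sJ)w,\qquad g=\mu\bigl((s^2+\mu s^2(1-s^2))I+(s-2\mu s^3)J\bigr)w .
\]
In either case $|\langle p,w\rangle|\le4s\|p\|\,\|w\|$. With $\mathcal D=qw/\|w\|$, it follows that $\frac d{dt}\|w\|\ge q-4s\bar k$ near the unit circle. If $q>4s\bar k$, no trajectory of \eqref{scalar} enters the unit disc. Its margin thus tends to zero with $s$. Model \eqref{model} tolerates $q=2^{-15}\beta_3$ for every $s$.
\end{example}

\begin{example}[A monotone problem with margin zero]
For $r>0$ and $\varrho=\|w\|$, put $G_r(w)=f(\varrho)w/\varrho+\omega(\varrho)Jw$, where
\[
f=\min\{(\varrho-r)_+,2r\},\qquad\omega=\tfrac13\min\{(\varrho/r-2)_+,1\}.
\]
This map is continuous, and it is smooth off three circles. Its Jacobian has norm at most $3$. In the polar frame, the symmetric part of the Jacobian is
\[
\begin{pmatrix}f'&\varrho\omega'/2\\ \varrho\omega'/2&f/\varrho\end{pmatrix}.
\]
The off-diagonal entry vanishes unless $2r<\varrho<3r$. There $f'=1$, $f/\varrho\ge1/2$ and $\varrho\omega'\le1$. So the matrix is positive semidefinite, and $G_r$ is monotone.

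Let $r_0=1/30$, $r_{n+1}=r_n^2$ and $\Upsilon=\sum_{n\ge1}r_nG_{r_n}$. Then $\Upsilon$ is monotone with $L<1$. Its only zero is the origin, because $\langle\Upsilon(w),w\rangle>0$ for $w\ne0$.

Fix $r=r_n$, and put $N=\sum_{m>n}r_m\le2r^2$. For $r/5\le\|v\|\le r$, the terms with $m\le n$ vanish, while $\|v\|\ge3r_m$ for $m>n$. Hence
\[
\|3\Upsilon(v)/N-Jv\|\le6r^2 .
\]
Now let $r/4\le\|w\|\le r/2$. Then $\|\Upsilon(w)\|\le r^2$. For either choice of $p$ we thus have $p=\mu\Upsilon(v)$ with $\|v-w\|\le r^2$. Consequently
\[
\|3p/(\mu N)-Jw\|\le7r^2\le28r\|w\| .
\]
The angle between $p$ and $Jw$ therefore has sine at most $28r$, and so
\[
|\langle p,w\rangle|\le28r\|p\|\,\|w\| .
\]

For any $q>0$, the disturbance $qw/\|w\|$ prevents \eqref{scalar} from crossing this annulus inward once $28r_n\bar k<q$. Without disturbance, each crossing has length at least $(r/4)/(28r)=1/112$. There are infinitely many disjoint annuli, so the origin is not reached in finite time from any $w_0\ne0$. Theorem~\ref{main} applies to this problem without change.
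\end{example}

\section{Conclusion}
A finite-dimensional neurodynamic model can reach the solution set of any Lipschitz pseudomonotone MVI in fixed time and follow it exactly, with bounded speed and under persistent disturbances in every state. Neither the deadline nor the disturbance margin depends on the conditioning of the problem.

The margin $\eta=(16l)^{-(l+1)}$ is very small in high dimension. We do not claim that it is optimal, and we leave its best order open. The model uses switching and resets, and it assumes exact values of the operator and of the proximal map. We have not analyzed its discretization.

\end{document}
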